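# Multi-User Dueling Bandits in a Crowd: The Cost of Fairness as the Number of Users Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-user dueling bandits, each comparison is answered independently by $D$ users, and each user's utility is measured against her own Condorcet winner. Known regret bounds have order $T^{2/3}$ over $T$ rounds and do not improve with $D$. We ask whether it is easier to be fair to many users than to a few. For a fixed number of arms and a fixed preference gap, we prove that the minimax regret for the Nash social welfare, taken as the geometric mean of the utilities, is

$$\Theta\left(\Big(\frac{T^2}{D}\Big)^{1/3}+\sqrt{\frac{T}{\log(e+D/\sqrt T)}}+T^{1/3}\right)$$

for all $T,D\ge2$, with no logarithmic factors lost. No similarity between users is assumed. We also determine the minimax regret for the average utility, $\Theta((T^2/D)^{1/3}+\log T)$, and for the minimum utility, $\Theta(\min\{T,(T^2\log D)^{1/3}\})$. As the crowd grows, the common rate $T^{2/3}$ therefore splits into $\log T$, $T^{1/3}$ and $T$. Nash welfare is harder to learn than average welfare exactly when $D\gg\sqrt T$.

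## 1 Introduction

Systems that learn from comparisons often make one decision for many people. A broadcaster may try only a few hundred pairs of programs and receive opinions on each pair from a million viewers. It learns little about any one viewer and a great deal about the audience. A fair objective, however, depends nonlinearly on each viewer's utility, so errors about individuals need not cancel.

Ahmed and Ghasemi (2026) introduced a dueling bandit model for shared decisions of this kind. For the product of the utilities and $K$ arms, they proved a regret lower bound of $\Omega(T^{2/3}\min(K,D)^{1/3})$ and an upper bound whose leading term grows with $D^{2/3}T^{2/3}$. Their algorithms identify every user's favorite arm and estimate every user's scores accurately. In that analysis, each additional user makes the problem harder.

An additional user also supplies an independent answer to every duel. We ask how much these answers help when the users' preferences are arbitrary and unrelated. The answer depends on the notion of fairness, and it exposes a cost of fairness that is invisible for bounded $D$.

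**Contributions.**

- **Regret Lower Bound:** We construct a small minority whose need for its favorite arm cannot be inferred from a short history, however many members it has. This forces Nash regret $\Omega(T^{1/3})$ for every $D$, and $\Omega(\sqrt{T/\log T})$ when $D$ is polynomial in $T$.
- **An Algorithm with a Matching Upper Bound:** Crowd-ETC shortlists policies and compares them by a signed combination of harmonic scores. It matches the lower bound jointly in $T$ and $D$.
- **Separation of Welfare Functions:** We give matching bounds for the average and the minimum utility. At $D=T$, average, Nash and minimum welfare already have regret exponents $1/3$, $1/2$ and $2/3$.

## 2 Related Work

**Fairness in Bandits.** Hossain et al. (2021) and Jones et al. (2023) obtain $\tilde O(\sqrt T)$ regret for the product of utilities under reward feedback. For the geometric mean, Zhang et al. (2024) show that the optimal exponent of $T$ is $1-1/D$, so learning deteriorates as users are added. Their hard instance has a user who values every arm near zero. Scoring against Condorcet winners rules out such users, and we show that the dependence on $D$ then reverses. The closest work is Ahmed and Ghasemi (2026). We use their model, their explore-then-commit outline, and their device of making informative duels involve a socially costly winner.

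**Learning about Populations.** Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases of $D$ coins from $n$ tosses of each. The optimal Wasserstein errors in the regimes they study are $1/n$ and $1/\sqrt{n\log D}$. Related rates hold for threshold metrics (arXiv:2612.48663). The corresponding terms in our welfare loss are the squares of these Wasserstein errors, although the logarithm is not even Lipschitz. Polynomial bias correction and moment-matching priors are standard in functional estimation (Jiao et al., 2015; Wu and Yang, 2019). Our Lemma A.2 is of the type used for support size estimation.

**Social Choice from Few Queries.** Ge et al. (2026) estimate Nash welfare in a linear utility model from population moments. They approximate the logarithm by Chebyshev polynomials on a known interval of positive utilities. Here utilities can be arbitrarily close to zero, and that region determines the rate. Harmonic scores go back to Thiele's proportional approval voting rule.

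## 3 Preliminaries

### 3.1 Problem Definition

There are $K\ge4$ arms, $D\ge2$ users and $T\ge2$ rounds. User $d$ prefers arm $i$ to arm $j$ with probability $\mathcal P_{d,i,j}=1-\mathcal P_{d,j,i}$. A policy is a distribution on $[K]$, and $e_i$ is the policy that always plays $i$. In round $t$ the learner chooses policies $\pi_t,\pi_t'$, draws one arm from each, and observes every user's answer. Given the pairs played, answers are independent across users and rounds, as in Ahmed and Ghasemi (2026).

We write $\operatorname{avg}_d$ for $\frac1D\sum_d$, and $x(\pi)=\sum_i\pi(i)x(i)$ for $x\in\mathbb R^K$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Condorcet Winner

Fix $\Delta\in(0,1/10]$.

**Assumption 3.1.** Each user $d$ has an arm $a_d^*$ with $\mathcal P_{d,a_d^*,j}\ge\frac12+\Delta$ for all $j\ne a_d^*$.

The score of arm $i$ for user $d$ is $s_d(i)=2\mathcal P_{d,i,a_d^*}\in[0,1]$, and her utility for a policy is $s_d(\pi)$.

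### 3.3 Nash Social Welfare

We consider three welfare functions:

$$W_{\min}(\pi)=\min_d s_d(\pi)\ \le\ W_{\rm Nash}(\pi)=\prod_d s_d(\pi)^{1/D}\ \le\ W_{\rm avg}(\pi)=\operatorname{avg}_d s_d(\pi).$$

For each of them, let $\operatorname{gap}(\pi)=\max W-W(\pi)$ and

$$R_T=\frac12\sum_{t=1}^T\big(\operatorname{gap}(\pi_t)+\operatorname{gap}(\pi'_t)\big).$$

The minimax regrets $R^*_{\min}$, $R^*_{\rm Nash}$ and $R^*_{\rm avg}$ are the values of $\inf\sup\mathbb E[R_T]$. The infimum is over algorithms that know $K,D,T,\Delta$, and the supremum is over instances satisfying Assumption 3.1.

Ahmed and Ghasemi analyze the product of the utilities and report the geometric mean in their experiments. The two have the same optimal policies, but the product is unsuitable for measuring regret in a divided crowd. Indeed, $s_d(\pi)\le1-2\Delta(1-\pi(a_d^*))$. If at most $D_0$ users share a winner, every algorithm therefore has product regret at most $Te^{-2\Delta(D-D_0)}$. The optimal geometric mean is always at least $1/K$.

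## 4 Fair Dueling Bandits with Many Users

We first give the lower bound for Nash welfare, then an algorithm that attains it, and finally the rates for the other two objectives. Define

$$\Lambda=\log\big(e+D/\sqrt T\big),\qquad \rho=(T^2/D)^{1/3}+\sqrt{T/\Lambda}+T^{1/3}.$$

Complete proofs are in Appendix A.

### 4.1 Hardness Result

**Theorem 4.1.** $R^*_{\rm Nash}\ge c\rho$. This holds even if every off-diagonal preference probability is required to be at least $1/10$ away from $1/2$.

*Proof Sketch.* **Intuition:** Suppose that the majority likes arm $a$ and that a minority of mass about $\delta$ likes arm $b$. If most of the minority scores $a$ at zero, a Nash optimal policy gives $b$ probability of order $\delta$. If all of them score $a$ at least $2\delta$, it gives $b$ nothing. Only duels involving $b$ distinguish the two cases.

**Hard Instance Construction:** We draw the minority's scores from two distributions that realize these cases and share $L$ moments. With $n$ answers per user, we can take $\delta\asymp1/(nL)$. The two populations are hard to distinguish when $L\ge\log(D/n)$, and their answers have the same law when $L=n$.

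**Regret Analysis:** The learner either pays for $n$ informative duels or loses order $\delta$ per round. Maximizing $\min\{n,T/(nL)\}$ gives the last two terms of $\rho$. A separate two-point argument gives the first. ∎

### 4.2 Crowd-Explore-Then-Commit Algorithm

We need to estimate $\log u$ from $n$ Bernoulli($u$) trials with a very small bias. A large variance is acceptable, because it will be averaged over users.

Fix an integer $1\le L\le n$ and put $m=\lfloor n/L\rfloor$. Let $U_{L-1}$ be the Chebyshev polynomial of the second kind, and define $\alpha_1,\dots,\alpha_L$ by

$$\sum_{k=1}^L\alpha_kz^k=\frac{z\,U_{L-1}(\sqrt z)^2}{L^2}.$$

Let $X_k$ count the successes in the first $km$ trials, and let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. The *corrected harmonic score* is

$$\psi=\sum_{k=1}^L\alpha_k\,(H_{X_k}-H_{km}).\tag{1}$$

Lemma A.5 shows that $\log u\le\mathbb E\psi\le\log(u+6/(nL))$ for every $u\in[0,1]$. The bias is thus at most the effect of slightly raising everyone's utility. Since each user has a winner, the learner can supply that increase by smoothing its policy:

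$$S_\gamma\pi=\frac{\pi+2\gamma\mathbf 1}{1+2K\gamma}.$$

A *sweep* plays every unordered pair of arms once, including the pairs $\{i,i\}$. It takes at most $K^2$ rounds. Given estimated winners $\hat a_d$, put $x_d(i)=\mathcal P_{d,i,\hat a_d}$. Each further sweep gives one Bernoulli($x_d(i)$) observation for every $(d,i)$, and all these observations are independent.

**Algorithm 1: Crowd-ETC.** Set $n=\lceil\rho\rceil$, $h=1/n$ and $L=\min\{n,\lfloor\log(D/n)/(6K\log K)\rfloor\}$. Stop whenever round $T$ is reached.

1. **Identify.** Play $n_0=\lceil\Delta^{-2}\log(KT)\rceil$ sweeps. Let $\hat a_d$ be the arm that beats every other arm in a strict majority of user $d$'s answers, or any arm if there is none.
2. **Estimate.** Play $n$ sweeps and form the empirical means $\hat x_d$. Let $\tilde\pi$ maximize $\hat F(\pi)=\operatorname{avg}_d\log(\hat x_d(\pi)+h)$. If $L<1$, set $\hat\pi=S_h\tilde\pi$ and go to Step 5.
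3. **Shortlist.** Put $\eta=6K^{3/2}Lh$, $\theta=1/(2L^2)$ and $\mathcal C=\{\pi:\hat F(\pi)\ge\hat F(\tilde\pi)-\eta\}$. Choose $\mathcal N\subseteq\mathcal C$ of size at most $(6KL^2)^K$ that contains $S_h\tilde\pi$ and meets $(1-\theta)\pi+\theta\mathcal C$ for every $\pi\in\mathcal C$.
4. **Select.** Play $n$ fresh sweeps. For each $\pi\in\mathcal N$, user and sweep, independently draw $i\sim\pi$ and retain that user's observation for arm $i$. Apply (1) to each user's $n$ retained observations, and let $\hat\Psi(\pi)$ be the average over users. Let $\pi^\sharp$ maximize $\hat\Psi$ on $\mathcal N$, and set $\hat\pi=S_{6h/L}\pi^\sharp$.
5. **Commit.** In all remaining rounds, draw both arms from $\hat\pi^+$, where $\pi^+=(1-\frac1{2T})\pi+\frac1{2TK}\mathbf 1$.

**Theorem 4.2.** Under Assumption 3.1, Crowd-ETC satisfies

$$\mathbb E[R_T]\le C\big(K^3\rho+K^2\Delta^{-2}\log(KT)\big)$$

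for Nash welfare. Consequently $R^*_{\rm Nash}=\Theta(\rho)$, with constants depending only on $K$ and $\Delta$.

The identification cost does not depend on $D$, because the algorithm tolerates a small fraction of misidentified winners.

### 4.3 Other Welfare Functions

**Theorem 4.3.** With constants depending only on $K$ and $\Delta$,

$$R^*_{\rm avg}=\Theta\big((T^2/D)^{1/3}+\log T\big),\qquad R^*_{\min}=\Theta\big(\min\{T,(T^2\log D)^{1/3}\}\big).$$

The table compares the three rates. As $T\to\infty$, the ratio $R^*_{\rm Nash}/R^*_{\rm avg}$ stays bounded if and only if $D=O(\sqrt T)$.

| Users | Average | Nash | Minimum |
|---|---|---|---|
| $D=O(1)$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| $D=\sqrt T$ | $\sqrt T$ | $\sqrt T$ | $(T^2\log T)^{1/3}$ |
| $D=T$ | $T^{1/3}$ | $\sqrt{T/\log T}$ | $(T^2\log T)^{1/3}$ |
| $D=T^2$ | $\log T$ | $\sqrt{T/\log T}$ | $(T^2\log T)^{1/3}$ |
| $D\ge e^T$ | $\log T$ | $T^{1/3}$ | $T$ |

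**Regret Bound Gap.** The bounds are tight in $T$ and $D$. We do not determine the optimal dependence on $K$ and $\Delta$. Some independence across users is necessary for the gains: if the users in each bloc of Construction 1 below gave identical answers, its proof would give $\Omega(T^{2/3})$ for every $D$.

## 5 Conclusion

We determined how the number of users affects regret under three standard welfare functions. Up to $\sqrt T$ users, Nash welfare benefits from the crowd as much as average welfare does. Further users help it only logarithmically, down to a floor of $T^{1/3}$, while they always make minimum welfare harder. Natural next questions are the optimal dependence on $K$ and the rates for other power means and for Gini welfare.

## A Proofs

### A.1 Proofs for Section 4.1

We begin with two lemmas.

**Lemma A.1.** Let $\Pi_0,\Pi_1$ be finitely supported priors whose instances all agree outside a set $\mathcal S$ of pairs. Let $B$ be a set of arms meeting every pair in $\mathcal S$, let $\mathcal A$ be a set of policies, and let $\kappa,\beta>0$. Let $Q_j$ be the law, under $\Pi_j$, of $n$ answers by every user on each pair in $\mathcal S$. Suppose that:

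1. Under $\Pi_1$, $\operatorname{gap}(\pi)\ge\kappa\pi(B)$ for all $\pi$, and $\operatorname{gap}(\pi)\ge\beta$ for all $\pi\notin\mathcal A$.
2. With probability at least $1/2$ under $\Pi_0$, $\operatorname{gap}(\pi)\ge\beta$ for all $\pi\in\mathcal A$.
3. $\mathrm{TV}(Q_0,Q_1)\le1/8$.

Then the minimax regret is at least $\min\{\kappa n,\beta T\}/16$.

*Proof.* Suppose an algorithm has smaller expected regret under $\Pi_1$. Let $N$ count its duels in $\mathcal S$, and let $J$ count those of its $2T$ policies that lie outside $\mathcal A$. Condition 1 gives $\mathbb EN\le n/8$ and $\mathbb EJ\le T/8$. So $E=\{N\le n,\ J\le T\}$ has probability at least $3/4$ under $\Pi_1$.

Generate the answers to each pair in advance. The event $E$ is determined by the first $n$ answers on the pairs in $\mathcal S$, the answers on the other pairs, and the learner's randomness. The last two are independent of the first and have the same law under both priors. Hence $E$ has probability at least $5/8$ under $\Pi_0$. With probability at least $1/8$ it occurs together with the event in condition 2, and then $R_T\ge\beta T/2$. ∎

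**Lemma A.2.** Let $y_0\notin[l,r]$ and $\tau=|\mathsf T_L(\frac{2y_0-l-r}{r-l})|$, where $\mathsf T_L$ is the Chebyshev polynomial of the first kind and $L\ge1$. There are finitely supported distributions $\nu_1$ on $[l,r]$ and $\nu_0$ on $[l,r]\cup\{y_0\}$ that have the same first $L$ moments and satisfy $\nu_0(\{y_0\})=2/(1+\tau)$.

*Proof.* Let $y_1,\dots,y_{L+1}$ be the ordered extremal points of $\mathsf T_L$ rescaled to $[l,r]$. Lagrange interpolation gives $p(y_0)=\sum_{j\ge1}\ell_jp(y_j)$ whenever $\deg p\le L$, and the $\ell_j$ alternate in sign. Taking $p=1$ gives $\sum\ell_j=1$. Taking the rescaled $\mathsf T_L$ gives $\sum|\ell_j|=\tau$. Move the terms with $\ell_j<0$ to the left side and divide by $(1+\tau)/2$. ∎

**Proof of Theorem 4.1.** In all constructions, unspecified scores are zero. Unspecified comparisons between distinct non-winners are fixed in $\{0,1\}$, identically under both priors.

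**Construction 1: two blocs.** This argument applies to all three welfare functions. Take distinct arms $a,a',b,b'$. The first $\lceil D/2\rceil$ users have winner $b$, and the others have winner $b'$. Every arm in $B=[K]\setminus\{a,a'\}$ then has average score at most $2/3$.

Let $\epsilon\le1/20$. Every user has $s_d(a)=3/4$. Every user has $s_d(a')=3/4-\epsilon$ under $\Pi_1$ and $s_d(a')=3/4+\epsilon$ under $\Pi_0$. Since $W\le W_{\rm avg}$, with equality at $e_a$ and $e_{a'}$,

$$\operatorname{gap}(\pi)\ge\epsilon\pi(a')+\pi(B)/12\ \text{ under }\Pi_1,\qquad \operatorname{gap}(\pi)\ge\epsilon(1-\pi(a'))\ \text{ under }\Pi_0.$$

With $\epsilon=1/20$, the first round alone shows that the minimax regret is at least $1/40$.

If $T^2\ge D$, take $n=\lceil(T^2/D)^{1/3}\rceil$, $\epsilon=1/(20\sqrt{nD})$ and $\mathcal S=\{\{a',b\},\{a',b'\}\}$. One Bernoulli parameter per user changes, by $\epsilon$, within $[0.35,0.4]$. So $\mathrm{KL}(Q_0\|Q_1)\le5nD\epsilon^2=1/80$, and Pinsker's inequality gives condition 3. Apply Lemma A.1 with $\mathcal A=\{\pi(a')\le1/2\}$, $\kappa=1/12$ and $\beta=\epsilon/2$. For all $T$ and $D$, we obtain

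$$R^*\ge c\max\{1,(T^2/D)^{1/3}\}.\tag{2}$$

**Construction 2: a small minority.** Set

$$n=\big\lceil\sqrt{T/\Lambda}+T^{1/3}\big\rceil,\qquad L=\min\{n,\lceil\log(e+D/n)\rceil\},\qquad\delta=\frac1{64nL}.$$

By (2), it suffices to prove $R^*_{\rm Nash}\ge cn$.

We first check that $n^2L\le27T$. If $\Lambda\ge T^{1/3}$, then $L\le n\le3T^{1/3}$. Otherwise $\sqrt{T/\Lambda}\le n\le3\sqrt{T/\Lambda}$, and $L\le1+\Lambda+\frac12\log\Lambda\le3\Lambda$.

If $D<128nL$, it follows that $T^2/D\ge cn^3$, and (2) finishes the proof. So assume $D\ge128nL=2/\delta$. Let the minority consist of $\lfloor\delta D/2\rfloor$ users, a fraction $\mu\in[\delta/4,\delta/2]$ of the population.

Apply Lemma A.2 with $y_0=0$ and $[l,r]=[\delta,4L^2\delta]$, so that $r=L/(16n)\le1/16$. Here

$$\tau=\cosh\Big(L\log\frac{2L+1}{2L-1}\Big)\le\cosh(\log3)=\frac53,$$

and so $\nu_0(\{0\})\ge3/4$. Majority users have winner $a$. Minority users have winner $b$ and $\mathcal P_{d,a,b}=y_d$, where the $y_d$ are independent with law $\nu_j$ under $\Pi_j$. Take $\mathcal S=\{\{a,b\}\}$, $B=[K]\setminus\{a\}$ and $\mathcal A=\{\pi(B)\le e^{-6}\mu\}$.

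*Condition 1.* Under $\Pi_1$, every minority user has $s_d(a)\ge2\delta$. Thus $W_{\rm Nash}(e_a)\ge(2\delta)^{2\delta}\ge1/2$. With $q=\pi(B)$, the AM–GM inequality gives

$$\frac{W_{\rm Nash}(\pi)}{W_{\rm Nash}(e_a)}\le\operatorname{avg}_d\frac{s_d(\pi)}{s_d(a)}\le1-q+\frac{\mu q}{2\delta}\le1-\frac{3q}4.$$

The condition holds with $\kappa=1/4$ and $\beta=e^{-6}\mu/4$.

*Condition 2.* By Markov's inequality, with probability at least $1/2$ under $\Pi_0$, at least half of the minority has $y_d=0$. On this event, take $\pi\in\mathcal A$ and put $\pi'=(1-\mu)\pi+\mu e_b$. Those users have $s_d(\pi')\ge\mu\ge e^6s_d(\pi)$, and every user has $s_d(\pi')\ge(1-\mu)s_d(\pi)$. Therefore

$$W_{\rm Nash}(\pi')\ge(1-\mu)e^{3\mu}W_{\rm Nash}(\pi)\ge e^\mu W_{\rm Nash}(\pi).$$

The policy $(e_a+e_b)/2$ has welfare at least $1/2$. Hence $\operatorname{gap}(\pi)\ge(1-e^{-\mu})/2\ge\beta$.

*Condition 3.* A minority user gives a particular sequence of $n$ answers with probability $y^j(1-y)^{n-j}$, for some $j$. Summed over all sequences, the absolute values of the coefficients of $y^k$ total $\binom nk2^k$. The $k$-th moments of $\nu_0$ and $\nu_1$ agree for $k\le L$ and otherwise differ by at most $r^k$. The total variation distance for one user is therefore zero if $L=n$, and otherwise at most

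$$\sum_{k>L}\binom nk\Big(\frac L{8n}\Big)^k\le\sum_{k>L}(e/8)^k\le e^{-L}\le\frac nD.$$

There are at most $D/(128n)$ minority users, and they are independent. So $\mathrm{TV}(Q_0,Q_1)\le1/128$.

Lemma A.1 now gives $R^*_{\rm Nash}\ge c\min\{n,T/(nL)\}\ge cn$. ∎

### A.2 Proofs for Section 4.2

Until the last part of this subsection, we condition on Step 1. We use only that $x_d\in[0,1]^K$ and $x_d(\hat a_d)=1/2$, which hold even for misidentified users. Define

$$\Phi_\gamma(\pi)=\operatorname{avg}_d\log(x_d(\pi)+\gamma),\qquad\Phi=\Phi_0,\qquad\Phi^*=\max\Phi.$$

Part (b) of the next lemma is the usual first-order condition for Nash welfare.

**Lemma A.3.** Let $\gamma\ge0$.

(a) $\Phi(S_\gamma\pi)\ge\Phi_\gamma(\pi)-2K\gamma$. In particular, $\Phi^*\le\max\Phi_\gamma\le\Phi^*+2K\gamma$.

(b) If $\pi^\circ$ maximizes $\Phi_\gamma$ and $w_d=x_d(\pi^\circ)+\gamma$, then

$$\operatorname{avg}_d\frac{x_d(\pi)+\gamma}{w_d}\le1\ \text{ for all }\pi,\qquad\operatorname{avg}_d\frac1{w_d}\le2K,\qquad w_d\ge\frac1{2D}.$$

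*Proof.* Part (a) follows from $x_d(S_\gamma\pi)\ge(x_d(\pi)+\gamma)/(1+2K\gamma)$. In (b), all $w_d$ are positive because the uniform policy has finite value. The first inequality says that the derivative at $\pi^\circ$ toward $\pi$ is nonpositive. Summing it over $\pi=e_1,\dots,e_K$ gives the second. Taking $\pi=e_{\hat a_d}$ and keeping one term gives the third. ∎

From now on, $\pi^\circ$ and $w_d$ refer to $\gamma=h$. Put

$$G(\pi)=\Phi_h(\pi^\circ)-\Phi_h(\pi),\qquad\hat G(\pi)=\hat F(\pi^\circ)-\hat F(\pi),\qquad t_d(\pi)=\frac{x_d(\pi)+h}{w_d}.$$

Let $\chi(t)=t-1-\log t\ge0$. Since $\operatorname{avg}_dt_d\le1$,

$$\operatorname{avg}_d\chi(t_d(\pi))\le G(\pi).\tag{3}$$

We use three elementary facts: $t\le2+2\chi(t)$ for all $t>0$; $\chi(t)\ge1/6$ for $t\le1/2$; and $(1-t)^2/t\le C\chi(t)$ for $t\ge1/2$.

**Lemma A.4.** There is a random variable $Z\ge0$, determined by the observations of Step 2, such that

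$$|G(\pi)-\hat G(\pi)|\le G(\pi)/2+Z\ \text{ for all }\pi,\qquad(\mathbb EZ^2)^{1/2}\le CK^{3/2}\big(\sqrt{h/D}+h\big).$$

*Proof.* Write $v_d=x_d+h\mathbf 1$, $\hat v_d=\hat x_d+h\mathbf 1$ and $\xi_d=\hat v_d-v_d$. Define

$$N_d=\max\Big\{1,\ \max_i\frac{|\xi_d(i)|}{\sqrt{h\min(v_d(i),\hat v_d(i))}}\Big\}.$$

Each ratio has the form $|X-\lambda|/\sqrt{1+\min(X,\lambda)}$, where $X$ is binomial with mean $\lambda$. Recall the standard bounds $\mathbb E|X-\lambda|^k\le C_k(1+\lambda)^{k/2}$ and $\mathbb E(1+X)^{-k}\le C_k(1+\lambda)^{-k}$. With Cauchy–Schwarz, they give $\mathbb EN_d^{20}\le CK$.

*Linearization.* Fix $d$ and $\pi$. Abbreviate $v=v_d(\pi)$, $\hat v=\hat v_d(\pi)$, $w=w_d$, $t=v/w$ and $N=N_d$. We have $v,\hat v\ge h$, and Jensen's inequality gives $|\hat v-v|\le N\sqrt{h\min(v,\hat v)}$. We claim that

$$\Big|\log\frac{\hat v}v-\frac{\hat v-v}w\Big|\le\frac{\chi(t)}4+\frac{CN^{10}h}w.\tag{4}$$

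If $t\ge1/2$, the claim follows by adding the inequalities

$$\Big|\log\frac{\hat v}v-\frac{\hat v-v}v\Big|\le\frac{(\hat v-v)^2}{v\hat v}\le\frac{2N^2h}w,$$

$$|\hat v-v|\,\Big|\frac1v-\frac1w\Big|\le N\sqrt{\frac hw}\,\frac{|1-t|}{\sqrt t}\le\frac{\chi(t)}4+\frac{CN^2h}w.$$

If $t<1/2$, then $\chi(t)\ge1/6$, so $y\le\chi(t)/8+Cy^2$ for every $y\ge0$. Apply this first to $|\hat v-v|/w\le N\sqrt{h/w}$. For the logarithm we have the two bounds

$$|\log(\hat v/v)|\le\log(2N),\qquad|\log(\hat v/v)|\le\frac{|\hat v-v|}{\sqrt{v\hat v}}\le N\sqrt{\frac h{tw}}.$$

If $\chi(t)\ge8\log(2N)$, the first is at most $\chi(t)/8$. Otherwise $1/t\le e(2N)^8$, and the second is at most $CN^5\sqrt{h/w}\le\chi(t)/8+CN^{10}h/w$. This proves (4).

*The linear term.* Let

$$g(i)=\operatorname{avg}_d\frac{\xi_d(i)}{w_d},\qquad\sigma_i^2=\frac hD\operatorname{avg}_d\frac{v_d(i)}{w_d^2},\qquad M=\max_i\frac{|g(i)|}{\sigma_i}.$$

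The $\xi_d(i)$ are independent and centered. Their second moments are at most $hv_d(i)$, and their fourth moments are at most $3(hv_d(i))^2$. Thus $\mathbb Eg(i)^4\le3\sigma_i^4$ and $\mathbb EM^4\le3K$. By Lemma A.3(b), (3) and $t\le2+2\chi(t)$,

$$\sum_i\pi(i)\sigma_i^2=\frac hD\operatorname{avg}_d\frac{t_d(\pi)}{w_d}\le\frac{4Kh}D+4hG(\pi).$$

It follows that

$$|g(\pi)|\le2M\sqrt{Kh/D}+2M\sqrt{hG(\pi)}\le2M\sqrt{Kh/D}+4M^2h+G(\pi)/4.$$

Finally, $G(\pi)-\hat G(\pi)=(\hat F-\Phi_h)(\pi)-(\hat F-\Phi_h)(\pi^\circ)$. Average (4) over users, at both $\pi$ and $\pi^\circ$, and use $G(\pi^\circ)=0$. The first assertion follows with

$$Z=C\Big(h\operatorname{avg}_d\frac{N_d^{10}}{w_d}+M\sqrt{Kh/D}+M^2h\Big).$$

The second follows from Minkowski's inequality and $\operatorname{avg}_d1/w_d\le2K$. ∎

**Lemma A.5.** For $n$ independent Bernoulli($u$) trials, the score (1) satisfies

$$\log u\le\mathbb E\psi\le\log\Big(u+\frac6{nL}\Big),\qquad\operatorname{Var}\psi\le\frac{81^L}{1+nu}.$$

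*Proof.* By continuity we may assume $u>0$. Let $X\sim\mathrm{Bin}(j,u)$ and $X'\sim\mathrm{Bin}(j-1,u)$. The $j$-th trial increases the expected harmonic number by $u\,\mathbb E\frac1{1+X'}=\frac{1-(1-u)^j}j$. Therefore

$$\mathbb EH_X-H_j=-\sum_{i=1}^j\frac{(1-u)^i}i=\log u+\int_u^1\frac{(1-y)^j}y\,dy.$$

Since $\sum_k\alpha_k=1$, we obtain

$$\mathbb E\psi=\log u+\int_u^1\frac{R(y)}y\,dy,\qquad R(y)=\sum_k\alpha_k(1-y)^{km}.$$

Write $z=(1-y)^m=\cos^2\omega$. Then $R(y)=z\sin^2(L\omega)/(L^2\sin^2\omega)$, which is $z$ times a normalized Fejér kernel. Put $\zeta=1/(mL^2)\le2/(nL)$. Because $1/z-1\ge my$,

$$0\le R(y)\le\min\Big\{1,\frac z{L^2(1-z)}\Big\}\le\min\{1,\zeta/y\}.$$

The integral is thus nonnegative. It is at most $\zeta/u$ when $u\ge\zeta$, and at most $1+\log(\zeta/u)$ when $u<\zeta$. In both cases it is at most $\log(1+e\zeta/u)$, which proves the bounds on the mean.

For the variance, the Efron–Stein inequality and $\mathbb E\frac1{(1+X')(2+X')}\le(ju)^{-2}$ give

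$$\operatorname{Var}H_X\le ju\,\mathbb E(1+X')^{-2}\le\min\Big\{ju,\frac2{ju}\Big\}\le\frac4{1+ju}.$$

For $j\ge m\ge n/(2L)$, this is at most $8L/(1+nu)$. The recurrence $U_{k+1}(y)=2yU_k(y)-U_{k-1}(y)$ shows that the absolute values of the coefficients of $U_k$ sum to at most $3^k$. Hence $\sum_k|\alpha_k|\le9^{L-1}/L^2$. The triangle inequality for standard deviations finishes the proof. ∎

**Proof of Theorem 4.2.** We first show that

$$\mathbb E[\Phi^*-\Phi(\hat\pi)]\le CK^{3/2}\Big(\frac1{\sqrt{nD}}+\frac1{n\max(1,L)}\Big).\tag{5}$$

Since $\hat G(\tilde\pi)\le0$, Lemma A.4 gives $G(\tilde\pi)\le2Z$. Lemma A.3(a) then gives

$$\Phi^*-\Phi(S_h\tilde\pi)\le2Z+2Kh.\tag{6}$$

This proves (5) when $L<1$. Assume now that $L\ge1$. Then $D\ge n$, so $\mathbb EZ^2\le CK^3h^2$. Every $\pi\in\mathcal C$ has $\hat G(\pi)\le\eta$, and therefore

$$G(\pi)\le2(\eta+Z)\quad\text{for all }\pi\in\mathcal C.\tag{7}$$

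*The shortlist exists.* The set $\mathcal C$ is compact and convex, of dimension $k\le K-1$. By John's theorem, there are affine coordinates in which $\mathbb B\subseteq\mathcal C\subseteq k\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. A maximal $\theta$-separated subset of $\mathcal C$ has at most $(1+2k/\theta)^k$ points. For every $\pi\in\mathcal C$, it meets $(1-\theta)\pi+\theta\mathbb B\subseteq(1-\theta)\pi+\theta\mathcal C$.

Add the point $S_h\tilde\pi$, which lies in $\mathcal C$ because $\hat F(S_h\tilde\pi)\ge\hat F(\tilde\pi)-2Kh$. The resulting set has at most $(3K/\theta)^K=(6KL^2)^K$ points.

*The shortlist contains a good policy.* Let $\pi^*$ maximize $\Phi$. Lemma A.3(a) gives $G(\pi^*)\le2Kh$, so by Lemma A.4,

$$\hat F(\tilde\pi)-\hat F(\pi^*)=\hat G(\pi^*)-\hat G(\tilde\pi)\le3Kh+2Z.$$

Suppose $Z\le\eta/4$. Then $\pi^*\in\mathcal C$, so $\mathcal N$ contains a point $(1-2\theta)\pi^*+2\theta\bar\pi$, where $\bar\pi=(\pi^*+\pi')/2$ for some $\pi'\in\mathcal C$. Since $x_d(\bar\pi)\ge x_d(\pi^*)/2$, Lemma A.3(b) with $\gamma=0$ gives

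$$\Phi_h(\bar\pi)-\Phi(\bar\pi)\le\operatorname{avg}_d\frac h{x_d(\bar\pi)}\le4Kh.$$

By (7), $\Phi^*-\Phi(\bar\pi)\le G(\bar\pi)+4Kh\le4\eta$. By concavity, that point of $\mathcal N$ loses at most $8\theta\eta=4\eta/L^2$.

If instead $Z>\eta/4$, then (6) shows that $S_h\tilde\pi$ loses at most $4Z\le16Z^2/\eta$. Combining the two cases,

$$\mathbb E\big[\Phi^*-\max_{\mathcal N}\Phi\big]\le\frac{4\eta}{L^2}+\frac{16\,\mathbb EZ^2}\eta\le\frac{CK^{3/2}h}L.\tag{8}$$

*The selection is accurate.* Condition also on Step 2. For each $\pi\in\mathcal N$, the retained observations of user $d$ are independent Bernoulli($x_d(\pi)$) variables, and different users are independent. By Lemma A.5, the mean $\Psi$ of $\hat\Psi$ satisfies $\Phi\le\Psi\le\Phi_{6h/L}$, and

$$\operatorname{Var}\hat\Psi(\pi)\le\frac{81^L}D\operatorname{avg}_d\frac h{x_d(\pi)+h}.$$

The summand is at most $2h/w_d$ if $t_d\ge1/2$, and at most $1\le6\chi(t_d)$ otherwise. By (3) and (7), its average is at most $4Kh+6G(\pi)\le13(\eta+Z)$.

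Since $K\ge4$, the choice of $L$ ensures $(6KL^2)^K\,81^LL^3\le K^{6KL}\le Dh$. Let $V=\max_{\mathcal N}|\hat\Psi-\Psi|$. Summing the variances over $\mathcal N$ and averaging over Step 2 gives

$$\mathbb EV^2\le\frac{13h}{L^3}\,\mathbb E[\eta+Z]\le\frac{CK^{3/2}h^2}{L^2}.$$

By Lemma A.3(a),

$$\Phi(\hat\pi)\ge\Psi(\pi^\sharp)-12Kh/L\ge\max_{\mathcal N}\Phi-2V-12Kh/L.$$

Together with (8), this proves (5).

*From (5) to regret.* We now remove the conditioning on Step 1. Let $f$ be the fraction of users with $\hat a_d\ne a_d^*$. Hoeffding's inequality gives $\mathbb Ef\le Ke^{-2n_0\Delta^2}\le1/(KT^2)$.

Put $\Phi^{\rm true}=\log(W_{\rm Nash}/2)$. Replacing $\pi$ by $\pi^+$ decreases each of $\Phi$ and $\Phi^{\rm true}$ by at most $1/T$. Both $x_d(\pi^+)$ and $s_d(\pi^+)/2$ lie in $[1/(4KT),1]$, and they are equal for correctly identified users. Thus $|\Phi(\pi^+)-\Phi^{\rm true}(\pi^+)|\le f\log(4KT)$ for every $\pi$. Since $W_{\rm Nash}\le1$,

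$$\operatorname{gap}(\hat\pi^+)\le\max\Phi^{\rm true}-\Phi^{\rm true}(\hat\pi^+)\le\Phi^*-\Phi(\hat\pi)+2/T+2f\log(4KT).$$

Each exploration round costs at most one. Substituting the definition of $L$ into (5), we get

$$\mathbb E[R_T]\le K^2(n_0+2n)+C+CK^3\Big(\frac T{\sqrt{nD}}+\frac T{n^2}+\frac T{n\max\{1,\log(D/n)\}}\Big).$$

We have $\Lambda\le C\max\{1,\log(D/n)\}$. This is immediate if $D\le\sqrt T$, and otherwise follows from $n\le4\sqrt T$. Finally, $n^3\ge T^2/D$, $n^3\ge T$ and $n^2\ge T/\Lambda$. So each of the three terms in parentheses is at most $Cn\le C\rho$. ∎

### A.3 Proofs for Section 4.3

**Proof of Theorem 4.3.**

**Upper bounds.** For average welfare, run Step 1, play $n=\lceil(T^2/D)^{1/3}\rceil$ sweeps, and commit to an arm maximizing $\operatorname{avg}_d\hat x_d(i)$. Each of these $K$ averages has conditional variance at most $1/(4nD)$. Its conditional mean is within $f$ of $W_{\rm avg}(e_i)/2$. The expected regret is therefore at most

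$$K^2(n_0+n)+CT\sqrt{K/(nD)}+CT\,\mathbb Ef,$$

which has the stated order.

For minimum welfare, the bound $T$ is trivial, so assume $\log D\le T$. Run Step 1 with $n_0=\lceil\Delta^{-2}\log(KDT)\rceil$. This identifies all winners with probability at least $1-1/T$. Play $n=\lceil(T^2\log D)^{1/3}\rceil$ sweeps and commit to a maximizer of $\min_d\hat x_d(\pi)$. The sub-Gaussian maximal inequality gives

$$\mathbb E\max_{d,i}|\hat x_d(i)-x_d(i)|\le\sqrt{\log(2KD)/(2n)}.$$

The expected regret is at most $K^2(n_0+n)+CT\sqrt{\log(2KD)/n}+1$, which again has the stated order.

**Lower bounds.** Both start from the two blocs and the set $B$ of Construction 1. The *base instance* has $s_d(a)=3/4-\epsilon$ and $s_d(a')=3/4$ for every user, where $\epsilon\le1/20$. Take $\mathcal A=\{\pi(a')\ge1/2\}$. As long as the arms in $B$ have average score at most $2/3$,

$$\operatorname{gap}(\pi)\ge\epsilon\pi(a)+\pi(B)/12\ge\epsilon(1-\pi(a')).$$

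So condition 1 of Lemma A.1 holds with $\kappa=1/12$ and $\beta=\epsilon/6$.

**Construction 3: minimum welfare.** Let $\Pi_1$ be the base instance. Under $\Pi_0$, one uniformly random user has $s_d(a')=3/4-2\epsilon$ instead. Give this user weight $2/3$, and give one user of the other bloc weight $1/3$. The weighted score is $3/4-\epsilon$ on $a$, is $3/4-4\epsilon/3$ on $a'$, and is at most $2/3$ on $B$. It bounds $W_{\min}$ from above, with equality at $e_a$. Hence $\operatorname{gap}(\pi)\ge\epsilon\pi(a')/3$, which gives condition 2.

Take $\mathcal S$ as in Construction 1, $n=\lceil(T^2\log D)^{1/3}\rceil$ and $\epsilon^2=\min\{1/400,\log D/(80n)\}$. Under $Q_1$, the likelihood ratios of the $D$ alternatives are independent with mean one. Their average is the likelihood ratio of $Q_0$, so the chi-square divergence satisfies

$$\chi^2(Q_0\|Q_1)\le\frac{(1+5\epsilon^2)^n-1}D\le\frac{D^{1/16}-1}D\le\frac1{16}.$$

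This gives condition 3. Lemma A.1 yields $R^*_{\min}\ge c\min\{T,(T^2\log D)^{1/3}\}$.

**Construction 4: average welfare.** By (2), it remains to prove $R^*_{\rm avg}\ge c\log T$ when $D\ge T\ge38^2$. Put $n=\lfloor\log T/(2\log38)\rfloor$, $p=T^{-1/2}$ and $\epsilon=p/20$. Apply Lemma A.2 with $L=n$, $[l,r]=[0,1/10]$ and $y_0=1$. Since $\mathsf T_n(19)\le38^n$, we have $\nu_0(\{1\})\ge p$.

Modify each user of the first bloc in the base instance as follows. Set $\mathcal P_{d,a,b'}=\mathcal P_{d,a,b}$, and set $\mathcal P_{d,i,b'}=0$ for $i\notin\{a,b,b'\}$. Under $\Pi_j$, draw $\mathcal P_{d,b',b}=y_d$ independently from $\nu_j$. There are two cases:

- If $y_d\le1/10$, the winner remains $b$, and $s_d(b')\le1/5$.
- If $y_d=1$, the winner is $b'$, with $s_d(a)=3/4-\epsilon$ and $s_d(a')=0$.

Under $\Pi_1$, arm $b'$ has average score at most $3/5$, so condition 1 still holds. With $\mathcal S=\{\{b,b'\}\}$, the matching of $n$ moments gives $Q_0=Q_1$.

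A binomial variable is at least the floor of its mean with probability at least $1/2$. With that probability under $\Pi_0$, at least $\lfloor pD/2\rfloor\ge pD/4$ users have $y_d=1$. In this case $W_{\rm avg}(e_{a'})\le\frac34(1-p/4)\le3/4-2\epsilon$, while $W_{\rm avg}(e_a)=3/4-\epsilon$. By linearity, $\operatorname{gap}(\pi)\ge\epsilon\pi(a')$, which gives condition 2. Lemma A.1 yields $R^*_{\rm avg}\ge c\min\{n,\sqrt T\}\ge c\log T$. ∎
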